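\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\half}{\tfrac12}
\newcommand{\zo}{\zeta^{\circ}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{\bf When Canonical Duality Solves Quartic and Log-Sum-Exp Problems for Every Load and Shift:\\ A Rank Criterion and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}~
We consider the minimization of a quadratic function plus a convex function of any number of quadratics. This covers fourth-order polynomial, log-sum-exp, minimax and quadratically constrained problems. Assuming that the dual is strictly feasible and that the convex conjugate is differentiable in the interior of its domain, we determine exactly when the canonical (Lagrangian) duality gap is zero for every linear load and every constant shift of the quadratics. The condition is that, at each interior multiplier where the dual matrix is singular and positive semidefinite, the kernel has dimension at least the number of independent quadratics that depend on it. It suffices to test a dense set of such multipliers, and for quadratic forms the answer can be read from the determinant of the dual matrix. The same condition gives a complexity dichotomy. Take copies of a fixed rational problem and couple their quadratics by an arbitrary strictly convex quadratic function. Either canonical duality solves all the resulting quartic problems to any accuracy in polynomial time, or approximating their minima is NP-hard.

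\section{Introduction}

The subject of this paper is the nonconvex problem
\begin{equation}\label{eq:P}
(\calP):\qquad \min_{x\in\R^n}\ \Pi(x)=\half x^TAx-f^Tx+V\big(\Lambda(x)+c\big),
\qquad \Lambda(x)=\big\{\half x^TC_ix+b_i^Tx\big\}_{i=1}^m ,
\end{equation}
where $A,C_1,\dots,C_m$ are symmetric matrices and $V:\R^m\to\R\cup\{+\infty\}$ is closed, proper and convex. We call $f\in\R^n$ the \emph{load}, $c\in\R^m$ the \emph{shift}, and the components of $\Lambda$ the \emph{measures}. The leading case is
\begin{equation}\label{eq:V}
V(y)=\frac1\beta\log\Big[1+\sum_{i=1}^p \exp(\beta y_i)\Big]+\half\,\hat y^TD\hat y,
\qquad \hat y=(y_{p+1},\dots,y_m),
\end{equation}
with $\beta>0$, $D\succ0$ and $0\le p\le m$. For $b_i=0$ and diagonal $D$, this is the quartic and log-sum-exp problem of Chen and Gao \cite{CG}. Indicator functions give quadratically constrained quadratic programs, and $V(y)=\max\{0,y_1,\dots,y_m\}$ gives minimax problems.

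Chen and Gao showed that a critical point of the canonical dual function in the positive definite region yields a global minimizer. They determined when such a point exists for two problems with $m=1$, proposed a perturbation method for the remaining instances, and left existence conditions for general $m$ as future work. A related conjecture of Gao \cite{Gao} is that problems without such a critical point are NP-hard. Since NP-hardness is a property of classes of instances, the conjecture also needs a precise formulation.

Many sufficient conditions for a zero gap are known, mostly for constrained problems. They cover one constraint \cite{PT}, two constraints over the complex numbers \cite{BE}, simultaneously diagonalizable forms \cite{BT}, matrix variables with at least $m$ columns \cite{Beck}, and a ball with linear cuts under a dimension condition \cite{JL,HS}. Exact problems can also be combined separably \cite{KKA}. The closest work is that of Wang and K\i l\i n\c{c}-Karzan. In \cite{WK1} they obtain sufficient conditions by comparing kernel dimensions with faces of the multiplier set, when that set is polyhedral or the matrices have Kronecker structure. In \cite{WK2} they characterize convex hull exactness of a single instance, under a facial exposedness hypothesis, by a condition on the points of its relaxation.

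Our purpose is to settle the question for the whole family obtained by varying $f$ and $c$. Under the two standing assumptions of Section~\ref{se:dual}, one inequality between ranks is necessary and sufficient (Theorem~\ref{th:main}). Sufficiency is a dimension count in the spirit of \cite{Beck,WK1}. The main points are the converse, which shows that nothing else can close the gap for all loads and shifts, and the fact that generic multipliers decide the matter. For quartic problems assembled from copies of one rational element, the inequality separates polynomial time from NP-hardness (Theorem~\ref{th:dich}). This proves a version of Gao's conjecture for classes. We make no claim about the difficulty of an individual instance.

Section~\ref{se:dual} sets up the dual problem. Section~\ref{se:exist} proves the criterion and Section~\ref{se:dich} the dichotomy. Section~\ref{se:special} treats two special problems, Section~\ref{se:ex} gives examples, and Section~\ref{se:concl} concludes.

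\section{Canonical dual problem and hard loads}\label{se:dual}

For $\eta\in\R^m$ write $C(\eta)=\sum_i\eta_iC_i$ and $b(\eta)=\sum_i\eta_ib_i$. Let $V^*$ be the conjugate of $V$, and put
\[
G(\zeta)=A+C(\zeta),\qquad \calS=\{\zeta: G(\zeta)\succ0\},\qquad
\Omega=\operatorname{int}\dom V^*,\qquad \calS_a^+=\calS\cap\Omega .
\]
We assume throughout:
\begin{enumerate}
\item[(A1)] there is a point $\zo\in\calS_a^+$;
\item[(A2)] $V^*$ is differentiable on $\Omega$.
\end{enumerate}
Assumption (A2) holds for all the functions $V$ named above. For \eqref{eq:V}, the set $\Omega$ is the product of the open simplex $\{\tau\in\R^p:\tau>0,\ \sum\tau_i<1\}$ with $\R^{m-p}$. Unlike \cite{CG}, we do not assume that $\Lambda$ has convex range.

The total complementary function and the canonical dual function are
\[
\Xi(x,\zeta)=\half x^TG(\zeta)x-(f-b(\zeta))^Tx+c^T\zeta-V^*(\zeta),
\qquad \Pi^d(\zeta)=\inf_x\Xi(x,\zeta).
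\]
Since $V=V^{**}$, we have $\Pi(x)=\sup_{\zeta\in\Omega}\Xi(x,\zeta)$ and
\begin{equation}\label{eq:weak}
\Pi^d(\zeta)\le\Xi(x,\zeta)\le\Pi(x).
\end{equation}
The second inequality is an equality exactly when $\Lambda(x)+c\in\partial V^*(\zeta)$.

The function $\Pi$ is lower semicontinuous and dominates the strictly convex quadratic $\Xi(\cdot,\zo)$. It therefore attains its minimum $\pi(f,c)\in\R\cup\{+\infty\}$. Let $\pi^d(f,c)=\sup_\zeta\Pi^d(\zeta)$. By concavity along segments ending at $\zo$, this is also the supremum over $\calS_a^+$. We call the family $(\calP)$ \emph{exact} if
\[
\pi(f,c)=\pi^d(f,c)\qquad\text{for all } f\in\R^n,\ c\in\R^m .
\]

For $\zeta\in\calS_a^+$, the minimizer of $\Xi(\cdot,\zeta)$ and the gradient of the dual function are
\begin{equation}\label{eq:grad}
x(\zeta)=G(\zeta)^{-1}(f-b(\zeta)),\qquad
\nabla\Pi^d(\zeta)=\Lambda(x(\zeta))+c-\nabla V^*(\zeta).
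\end{equation}
The boundary $\partial\calS$ consists of the points where $G$ is positive semidefinite and singular. Define
\[
\Gamma=\partial\calS\cap\Omega,\qquad
\calH=\{G(\zeta)x+b(\zeta):\ \zeta\in\Gamma,\ x\in\R^n\}.
\]
We call $\calH$ the set of \emph{hard loads}. A quadratic function is bounded below only if it is convex and has a critical point. Hence
\begin{equation}\label{eq:easy}
f\notin\calH,\quad \zeta\in\Omega,\quad \Pi^d(\zeta)>-\infty\quad\Longrightarrow\quad\zeta\in\calS_a^+ .
\end{equation}

\begin{lemma}[\textbf{Analytical Solution}]\label{lm:easy}
If $\bar\zeta\in\calS_a^+$ is a critical point of $\Pi^d$, then $x(\bar\zeta)$ is the unique global minimizer of $\Pi$ and the gap is zero. If $V$ is finite and strictly convex, as in \eqref{eq:V}, such a point exists for every $f\notin\calH$ and every $c$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:weak} and \eqref{eq:grad}, as in \cite{CG}.

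If $V$ is finite, then $V^*$ grows superlinearly. The function $\Pi^d$ is upper semicontinuous and at most $c^T\zeta-V^*(\zeta)$, so it has a maximizer $\bar\zeta$. Suppose that $\bar\zeta\in\partial\Omega$. By strict convexity of $V$, the derivative of $V^*$ at $\bar\zeta$ towards $\zo$ is $-\infty$ \cite[Theorems 26.3, 26.1, 23.3]{Rock}. The remaining part of $\Pi^d$ is concave and finite at $\bar\zeta$ and $\zo$, so its difference quotients in that direction are bounded below. This contradicts maximality. Thus $\bar\zeta\in\Omega$, and \eqref{eq:easy} gives $\bar\zeta\in\calS_a^+$.
\end{proof}

\section{Existence theory}\label{se:exist}

For $\zeta$ with $G(\zeta)\succeq0$, let
\[
N(\zeta)=\ker G(\zeta),\qquad
E(\zeta)=\{\eta\in\R^m:\ C(\eta)v=0\text{ and } b(\eta)^Tv=0\text{ for all }v\in N(\zeta)\},
\]
and define
\[
k(\zeta)=\dim N(\zeta),\qquad \rho(\zeta)=m-\dim E(\zeta).
\]
A vector $\eta$ lies in $E(\zeta)$ exactly when $\eta^T\Lambda$ is invariant under translation by $N(\zeta)$. So $\rho(\zeta)$ counts the independent measures that depend on the kernel. If the columns of $U$ span $N(\zeta)$, it is the dimension of the span of the $m$ pairs $(C_iU,\,b_i^TU)$. When all $b_i=0$, it is the codimension of the smallest face of $\overline{\calS}$ containing $\zeta$ \cite{RG}.

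The proofs use one more subspace. For $\zeta\in\partial\calS$ put
\[
q(v)=\big\{\half v^TC_iv\big\}_{i=1}^m,\qquad
T(\zeta)=\{\eta:\ \eta^Tq(v)=0\text{ for all }v\in N(\zeta)\}\ \supseteq\ E(\zeta).
\]
For $0\ne v\in N(\zeta)$ we have
\begin{equation}\label{eq:normal}
(\zo-\zeta)^Tq(v)=\half v^TG(\zo)v>0,
\end{equation}
so $\dim T(\zeta)\le m-1$. Every vector tangent at $\zeta$ to a smooth manifold contained in $\partial\calS$ belongs to $T(\zeta)$, because $v^TG(\cdot)v$ is nonnegative on $\partial\calS$ and vanishes at $\zeta$. Finally, let $P$ be the orthogonal projection onto $N(\zeta)$, and for $x\in\R^n$ define
\[
J_x:T(\zeta)\to N(\zeta),\qquad J_x\eta=P\big(C(\eta)x+b(\eta)\big).
\]
Then $E(\zeta)\subseteq\ker J_x$, and
\begin{equation}\label{eq:J}
\eta^T\big(\Lambda(x+v)-\Lambda(x)\big)=v^TJ_x\eta\qquad\text{for }\eta\in T(\zeta),\ v\in N(\zeta).
\end{equation}

\begin{lemma}\label{lm:round}
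Suppose that $(\calP)$ is exact. Let $\zeta\in\Gamma$, $x\in\R^n$ and $\nu=q(u_1)+\dots+q(u_s)$ with all $u_j\in N(\zeta)$. Then $\Lambda(x+v)-\Lambda(x)=\nu$ for some $v\in N(\zeta)$.
\end{lemma}

\begin{proof}
Choose
\begin{equation}\label{eq:fc}
f=G(\zeta)x+b(\zeta),\qquad c=\nabla V^*(\zeta)-\Lambda(x)-\nu .
\end{equation}
The minimizers of $\Xi(\cdot,\zeta)$ then form the set $x+N(\zeta)$. Let $u=\sum_j\pm u_j$ with independent uniform signs, so that $\mathbb{E}\,\Lambda(x+u)+c=\nabla V^*(\zeta)$. Up to a constant, $\mathbb{E}\,\Xi(x+u,\zeta')$ equals $\nabla V^*(\zeta)^T\zeta'-V^*(\zeta')$, which is largest at $\zeta'=\zeta$. Hence, for all $\zeta'$,
\[
\Pi^d(\zeta')\le\mathbb{E}\,\Xi(x+u,\zeta')\le\mathbb{E}\,\Xi(x+u,\zeta)=\Pi^d(\zeta).
\]
So $\zeta$ solves the dual problem. By exactness, a minimizer $\hat x$ of $\Pi$ gives equality throughout \eqref{eq:weak}. The first equality says that $\hat x\in x+N(\zeta)$. By (A2), the second says that $\Lambda(\hat x)+c=\nabla V^*(\zeta)$. Take $v=\hat x-x$.
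\end{proof}

We can now state the main result.

\begin{theorem}[\textbf{Rank Criterion}]\label{th:main}
Under {\rm(A1)} and {\rm(A2)}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\rho(\zeta)\le k(\zeta)$ for every $\zeta\in\Gamma$.
\item[(b)] $\rho(\zeta)\le k(\zeta)$ for all $\zeta$ in a dense subset of $\Gamma$.
\item[(c)] The hard loads lie in the zero set of a nonzero polynomial.
\item[(d)] $(\calP)$ is exact: the duality gap is zero for every load and every shift.
\end{enumerate}
If $V$ is finite and strictly convex, they are also equivalent to
\begin{enumerate}
\item[(e)] $\Pi^d$ has a critical point in $\calS_a^+$ for a dense set of pairs $(f,c)$.
\end{enumerate}
For such $V$, if the statements fail, the gap is positive on a nonempty open set of pairs $(f,c)$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent
1. \emph{{\rm(b)} implies {\rm(c)}.} We use standard properties of semialgebraic sets \cite[Chapters 2 and 9]{BCR}. We may assume $\Gamma\neq\emptyset$. As the boundary of an open convex set, $\partial\calS$ is a topological manifold of dimension $m-1$. Partition it into finitely many smooth semialgebraic manifolds on which $k$ and $\rho$ are constant. The pieces of dimension $m-1$ are open in $\partial\calS$, and their union is dense.

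Let $Y$ be such a piece that meets $\Omega$. By (b), $\rho\le k$ on $Y$. Consider $\Psi(\zeta,x)=G(\zeta)x+b(\zeta)$ on $Y\times\R^n$. Varying $x$ produces the subspace $N(\zeta)^\perp$, and the tangent space of $Y$ lies in $T(\zeta)$. So the differential of $\Psi$ has rank at most
\[
n-k+\rank J_x\ \le\ n-k+(m-1-\dim E)\ =\ n-k+\rho-1\ <\ n .
\]
By Sard's theorem, the semialgebraic set $\Psi(Y\times\R^n)$ has dimension less than $n$, so a nonzero polynomial vanishes on it. The pieces $Y$ together contain a dense subset of $\Gamma$. By continuity of $\Psi$, the product of these polynomials vanishes on $\calH$.

\medskip\noindent
2. \emph{{\rm(c)} implies {\rm(d)}.} Fix $(f,c)$. For each $x$, the function $\Xi$ is jointly concave in $(f,\zeta)$. Hence $\pi^d(\cdot,c)$ is concave, and by (A1) it never equals $-\infty$. If it equals $+\infty$ somewhere, it does so everywhere, and \eqref{eq:weak} gives the claim. Otherwise it is finite and continuous.

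Choose $f_j\to f$ with $f_j\notin\calH$, and let $\Xi_j,\Pi_j^d$ correspond to $f_j$. On $\Omega$ define the nonnegative convex function
\[
B(\zeta)=|\zeta|^2+1/\dist(\zeta,\partial\Omega),
\]
omitting the last term if $\Omega=\R^m$. The function $\Pi^d_j$ is upper semicontinuous and bounded above, so $\Pi^d_j-B/j$ has a maximizer $\zeta_j\in\Omega$. By \eqref{eq:easy}, $\zeta_j\in\calS_a^+$. Let $x_j$ minimize $\Xi_j(\cdot,\zeta_j)$. By \eqref{eq:grad}, $\Lambda(x_j)+c$ is a subgradient of $V^*+B/j$ at $\zeta_j$. Therefore, for all $\zeta\in\Omega$,
\[
\Xi_j(x_j,\zeta)-B(\zeta)/j\ \le\ \Xi_j(x_j,\zeta_j)-B(\zeta_j)/j\ \le\ \pi^d(f_j,c).
\]
Taking $\zeta=\zo$ shows that $(x_j)$ is bounded. A limit point $\bar x$ satisfies $\Xi(\bar x,\zeta)\le\pi^d(f,c)$ for all $\zeta\in\Omega$. Hence $\Pi(\bar x)\le\pi^d(f,c)$.

\medskip\noindent
3. \emph{{\rm(d)} implies {\rm(a)}.} Fix $\zeta\in\Gamma$ and omit it from $N,E,T,k$. Choose $x$ for which $J_x$ has the largest possible rank, and put
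\[
K=\ker J_x,\qquad N_0=N\cap(\operatorname{im}J_x)^\perp .
\]
The convex cone generated by $q(N)$ spans $T^\perp$, so it has dimension $m-\dim T$. By Lemma~\ref{lm:round}, each of its points equals $\Lambda(x+v)-\Lambda(x)$ for some $v\in N$. By \eqref{eq:J}, this $v$ lies in $N_0$. A polynomial map cannot raise dimension, so $\dim N_0\ge m-\dim T$. Thus
\[
k=\dim N_0+\rank J_x\ \ge\ (m-\dim T)+(\dim T-\dim K)=m-\dim K .
\]
It remains to prove that $K\subseteq E$.

For any $y\in\R^n$ we have $J_{x+ty}\eta=J_x\eta+tPC(\eta)y$, and the rank is largest at $t=0$. Lemma~\ref{lm:flanders} in the Appendix gives $v^TC(\eta)y=0$ for $\eta\in K$ and $v\in N_0$. Since $y$ is arbitrary,
\begin{equation}\label{eq:kill}
C(\eta)v=0\qquad\text{for }\eta\in K,\ v\in N_0 .
\end{equation}

Let $\eta\in K$. If $C(\eta)$ vanishes on $N$, then $J_x\eta=0$ gives $Pb(\eta)=0$, and $\eta\in E$. Suppose instead that $C(\eta)w\ne0$ for some $w\in N$. For $t>0$ we have $w^TG(\zeta+t\eta)w=0$ but $G(\zeta+t\eta)w\ne0$, so $G(\zeta+t\eta)$ is not positive semidefinite. The segment from $\zeta+t\eta$ to $\zo$ therefore crosses $\partial\calS$ at a point
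\[
\zeta_t=(1-s_t)(\zeta+t\eta)+s_t\zo,\qquad 0<s_t<1 .
\]
For each $s\in(0,1]$, the point $(1-s)\zeta+s\zo$ lies in the open convex set $\calS$. Hence $s_t\to0$ and $\zeta_t\to\zeta$ as $t\to0$. In particular, $\zeta_t\in\Gamma$ for small $t$.

Take a unit vector $u_t\in N(\zeta_t)$. Lemma~\ref{lm:round}, applied at $\zeta_t$ with the same $x$, gives $v_t\in N(\zeta_t)$ with
\[
\Lambda(x+v_t)-\Lambda(x)=q(u_t).
\]
Multiplying by $(\zo-\zeta_t)^T$ and using \eqref{eq:normal}, we find
\[
\half v_t^TG(\zo)v_t+O(|v_t|)=\half u_t^TG(\zo)u_t .
\]
So $v_t$ is bounded. Along a sequence $t\to0$ we have $u_t\to u$ and $v_t\to v$, where $u,v\in N$ and $\Lambda(x+v)-\Lambda(x)=q(u)$. By \eqref{eq:normal}, $q(u)\ne0$, so $v\ne0$. By \eqref{eq:J}, $v\in N_0$. Now \eqref{eq:kill} gives $G(\zeta+t\eta)v=0$, and hence
\[
0=v^TG(\zeta_t)v_t=s_t\,v^TG(\zo)v_t .
\]
Dividing by $s_t$ and passing to the limit yields $v^TG(\zo)v=0$, a contradiction. So $K\subseteq E$ and $k\ge\rho$.

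\medskip\noindent
4. \emph{The case of finite and strictly convex $V$.} By Lemma~\ref{lm:easy}, (c) implies (e), and (e) implies that the gap vanishes on a dense set. Both remaining claims follow if the set of pairs with zero gap is closed.

The function $\pi^d$ is finite, concave in $f$ and convex in $c$, hence continuous \cite[Theorem 35.1]{Rock}. Let $(f_j,c_j)\to(f,c)$ be pairs with zero gap, with minimizers $x_j$. These are bounded, by \eqref{eq:weak} at $\zo$. A limit point $\bar x$ satisfies $\Pi(\bar x)=\lim\pi^d(f_j,c_j)=\pi^d(f,c)$.
\end{proof}

For the function \eqref{eq:V}, the theorem describes the reach of load perturbation. If (a) holds, almost every perturbation of the load creates a critical point in $\calS_a^+$. If (a) fails at one multiplier, there are instances for which no small change of $f$ and $c$ does so.

\section{Complexity dichotomy}\label{se:dich}

An \emph{$\varepsilon$-minimizer} is a rational point $x$ with $\Pi(x)\le\min\Pi+\varepsilon$. We first show that exactness gives solutions as well as optimal values, also for hard loads. Here $n$ and $m$ are part of the input.

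\begin{proposition}\label{pr:alg}
Let $V$ have the form \eqref{eq:V}. Suppose that all data are rational, that a rational $\zo\in\calS_a^+$ is given, and that $\rho\le k$ on $\Gamma$. Then an $\varepsilon$-minimizer can be computed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{proposition}

\begin{proof}
Write $\pi(g)=\pi(g,c)$ for loads $g$ with $|g-f|\le1$. Their minimizers satisfy $\Xi(x,\zo)\le\Pi(0)=V(c)$. So they lie in a ball $|x|\le R$, where the integer $R\ge1$ is computable and has polynomial length. The function $\pi$ is concave and $R$-Lipschitz on these loads.

Consider the convex program
\[
\min\Big\{\half\tr(AX)-g^Tx+V\big(\{\half\tr(C_iX)+b_i^Tx\}_i+c\big)\ :\ X\succeq xx^T,\ \tr X\le R^2\Big\}.
\]
Its value is at most $\pi(g)$. For $\zeta\in\calS_a^+$ its objective is at least
\[
\Xi(x,\zeta)+\half\tr\big(G(\zeta)(X-xx^T)\big)\ge\Pi^d(\zeta).
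\]
By Theorem~\ref{th:main}, its value is therefore $\pi(g)$. The feasible set contains a ball of inverse polynomial radius about $(0,I/(2n))$. The objective can be evaluated to any precision in polynomial time, and near the feasible set it has a Lipschitz constant of polynomial length. So the ellipsoid method \cite[Theorem 4.3.13]{GLS} computes $\pi(g)$ to any polynomial number of bits in polynomial time.

We recover a solution one coordinate at a time. Fix a rational $\tau\in(0,1)$. Let $L$ be the least power of two with $L\ge2R/\tau$, and put $h_j=(\tau/(4RL))^j$ and $f^0=f$. At stage $j=1,\dots,n$, let $g_t=f^{j-1}+th_je_j$ and
\[
\sigma_t=\big(\pi(g_t)-\pi(g_{t+1})\big)/h_j,\qquad t=0,\dots,L.
\]
All loads used lie within $\tau/R$ of $f$, so $|\sigma_t|\le R$. Compute the $\sigma_t$ as needed with error at most $\tau/4$. Bisect $[0,L]$, always keeping the half over which the computed values increase less. After $\log_2L$ steps we have an index $t\ge1$ with $\sigma_t-\sigma_{t-1}\le2\tau$. Set $f^j=g_t$, and let $\hat x_j$ be the computed value of $\sigma_t$.

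Let $x^*$ be a minimizer for the load $f^n$. Since $|f^n-f^j|\le2Lh_{j+1}=\tau h_j/(2R)$, we have
\[
\pi(g)\le\pi(f^n)-(g-f^n)^Tx^*\le\pi(f^j)-(g-f^j)^Tx^*+\tau h_j .
\]
Taking $g=f^j\pm h_je_j$ gives $\sigma_{t-1}-\tau\le x_j^*\le\sigma_t+\tau$ for the index $t$ of stage $j$. Thus $|\hat x_j-x_j^*|\le4\tau$.

For the original load, $\Pi(x^*)\le\pi(f)+2\tau$. Let $M\ge1$ be an integer Lipschitz constant of $\Pi$ on $|x|\le R+1$, of polynomial length. With $\tau=\min\{\varepsilon,1\}/(2+4Mn)$, the point $\hat x$ is an $\varepsilon$-minimizer.
\end{proof}

Now fix rational $A$ and $\Lambda$ with $\calS\neq\emptyset$, and call this pair an \emph{element}. A \emph{network} over the element is a problem
\begin{equation}\label{eq:net}
\min_{x_1,\dots,x_r\in\R^n}\ \sum_{s=1}^r\big(\half x_s^TAx_s-f_s^Tx_s\big)+\half(y+c)^TD(y+c),
\qquad y=\big(\Lambda(x_1),\dots,\Lambda(x_r)\big).
\end{equation}
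The input consists of $r$ and rational $f_s$, $c$ and $D\succ0$. A network is an instance of $(\calP)$ with $\Omega=\R^{rm}$. If all $b_i=0$, writing the last term as a weighted sum of squares turns it into a quartic problem of the form studied in \cite{CG}.

The next lemma makes a Boolean variable out of two copies of any element that violates the criterion. Extracting Boolean variables from nonconvex sets is a familiar device in constraint satisfaction \cite{BJO}.

\begin{lemma}\label{lm:bit}
Suppose that $\rho(\zeta)>k(\zeta)$ for some $\zeta\in\partial\calS$. Then there are a load $f$, a strictly convex quadratic polynomial $Q$ and an affine function $\ell$, all with real algebraic coefficients, and a rational $\gamma\in(0,1/16]$, with the following properties. Put
\[
q_0(x)=\half x^TAx-f^Tx,\quad t(x)=\ell(\Lambda(x)),\quad
W(x,x')=q_0(x)+q_0(x')+Q\big(\Lambda(x),\Lambda(x')\big).
\]
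\begin{enumerate}
\item $W\ge0$ and $W\ge\gamma\big(|x|^2+|x'|^2+|\Lambda(x)|^2+|\Lambda(x')|^2\big)-1/\gamma$.
\item $W$ has a zero with $t(x)=0$ and a zero with $t(x)=1$.
\item If $W(x,x')<\gamma$, then $\dist(t(x),\{0,1\})<1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{th:main} with $V=\half|\cdot|^2$, some pair $(f,c)$ has a positive gap. For this $f$ let
\[
\varphi(\xi)=\inf\{q_0(x):\Lambda(x)=\xi\}.
\]
The function $q_0+(\zo)^T\Lambda$ is a strictly convex quadratic. So the infimum is attained when finite, and $\varphi$ is lower semicontinuous and has an affine minorant. If $\varphi$ were convex, Fenchel's duality theorem \cite[Theorem 31.1]{Rock} applied to $\varphi+V(\cdot+c)$ would give a zero gap. Hence $\varphi$ is not convex, and neither is $h=\varphi+\alpha|\cdot|^2$ for a small $\alpha>0$.

We claim that the compact set $Z_u=\arg\min_\xi\,(h(\xi)-u^T\xi)$ is nonconvex for some $u$. Let $\bar h$ be the convex envelope of $h$. Because $h$ is lower semicontinuous and superlinear, every $\xi\in\dom\bar h$ is a convex combination $\sum\lambda_j\xi_j$ with $\lambda_j>0$ and $\bar h(\xi)=\sum\lambda_jh(\xi_j)$ \cite[Section X.1.5]{HL}. If $\xi$ is in the relative interior of $\dom\bar h$, choose $u\in\partial\bar h(\xi)$. Then all $\xi_j$ lie in $Z_u$. If $Z_u$ is convex, it contains $\xi$, and $h(\xi)=\bar h(\xi)$. If this happened at every relative interior point, lower semicontinuity along segments would give $h=\bar h$ everywhere. This proves the claim.

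Fix such a $u$ and write $Z=Z_u$. Let
\[
e(x)=q_0(x)+\alpha|\Lambda(x)|^2-u^T\Lambda(x)-\mu,
\]
with the constant $\mu$ chosen so that $\min e=0$. Then $\Lambda$ maps the zero set of $e$ onto $Z$. Choose distinct $a_0,a_1\in Z$ such that the open segment between them misses $Z$. Let $z_0,z_1$ be the two outermost points of $Z$ on the line through $a_0,a_1$. Choose $\ell$ with $\ell(a_0)=0$ and $\ell(a_1)=1$, and define
\[
W(x,x')=e(x)+e(x')+\big|\Lambda(x)-a_0-t(x)(a_1-a_0)\big|^2+\big|\Lambda(x')-z_0-t(x)(z_1-z_0)\big|^2 .
\]
At a zero of $W$, both $\Lambda(x)$ and $\Lambda(x')$ lie in $Z$. The last term forces $0\le t(x)\le1$, and the preceding term then forces $t(x)\in\{0,1\}$. Both values occur, which is property 2. Property 1 holds for small $\gamma$ because $q_0+(\zo)^T\Lambda$ is strictly convex and $\alpha>0$. Property 3 then holds for small $\gamma$ by compactness.

For a fixed rational $\gamma$, the three properties and the strict convexity of $Q$ form a first-order condition, with rational coefficients, on $f,Q,\ell$. By the Tarski--Seidenberg principle \cite[Chapter 5]{BCR}, it has a real algebraic solution.
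\end{proof}

\begin{theorem}[\textbf{Dichotomy}]\label{th:dich}
Fix a rational element with $\calS\ne\emptyset$.
\begin{enumerate}
\item If $\rho\le k$ on $\partial\calS$, every network \eqref{eq:net} has zero duality gap, and an $\varepsilon$-minimizer can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.
\item Otherwise, there is an $\varepsilon>0$, depending only on the element, for which computing an $\varepsilon$-minimizer of \eqref{eq:net} is NP-hard. This holds even when all loads $f_s$ are equal.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The dual matrix of a network is block diagonal, with blocks $G(\zeta_1),\dots,G(\zeta_r)$. Both $k$ and $\rho$ add over the blocks, and both vanish on a positive definite block. So the network satisfies the criterion. Apply Theorem~\ref{th:main} and Proposition~\ref{pr:alg}, using a fixed rational point of $\calS$ in each block.

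\medskip\noindent
2. We reduce from positive one-in-three satisfiability, which is NP-complete \cite{Sch}. An instance is a list of triples of Boolean variables, and one asks for an assignment with exactly one true variable in each triple. With the functions of Lemma~\ref{lm:bit}, put
\[
\Phi=\sum_{\text{variables }s}W(x_s,x_s')+\sum_{\text{triples }\{i,j,l\}}\big(t(x_i)+t(x_j)+t(x_l)-1\big)^2 .
\]
If the instance is satisfiable, then $\min\Phi=0$. Conversely, suppose that $\Phi<\gamma$ at some point, and round each $t(x_s)$ to $\{0,1\}$. In every triple, the rounded sum differs from $1$ by less than $1/4+3/4$, so it equals $1$. Hence $\min\Phi\ge\gamma$ for unsatisfiable instances.

The function $\Phi$ is a sum of copies of $q_0$ and a quadratic polynomial in $y$ whose Hessian is bounded below by a fixed positive multiple of $I$. Replace $f$ and the coefficients of this polynomial by rational numbers within $\delta$, and call the result $\tilde\Phi$. By property 1, $|\tilde\Phi-\Phi|$ is at most $\delta(1+\Phi)$ times a polynomial in the size of the instance. So an inverse polynomial $\delta$ keeps the Hessian positive definite and gives
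\[
|\tilde\Phi-\Phi|\le\tfrac{\gamma}{8}(1+\Phi).
\]
Only finitely many fixed algebraic numbers are involved, so $\tilde\Phi$ is computable in polynomial time. After completing the square, it is a network plus a known constant. Its minimum is at most $\gamma/8$ for satisfiable instances and at least $3\gamma/4$ otherwise. A $(\gamma/2)$-minimizer distinguishes the two cases.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, if any polynomial-time algorithm solves all networks over an element, then the canonical dual does. This parallels the role of the basic linear relaxation for finite-valued constraint problems \cite{TZ}.

\section{Two special problems}\label{se:special}

\subsection{Fourth-order polynomials in quadratic forms}

Let $b_i=0$ for all $i$, as in \cite{CG}. The criterion then depends on the matrices only through $\det G$ and the region $\calS$. We state this for any $V$ satisfying (A1) and (A2); the quartic case is $\Omega=\R^m$.

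Write $\det G(\zeta)=\mathrm{const}\cdot\prod_jh_j(\zeta)^{k_j}$ with nonproportional irreducible real polynomials $h_j$. Call $h_j$ \emph{active} if it vanishes on a nonempty open subset of $\Gamma$. For an active factor, let $\delta_j$ be the number of nonzero principal curvatures of the hypersurface $h_j=0$ at a generic point.

\begin{proposition}[\textbf{Determinant Test}]\label{pr:det}
Suppose that all $b_i=0$. Then $(\calP)$ is exact if and only if $k_j>\delta_j$ for every active factor. In particular, if $\Omega=\R^m$ and $\det G$ has no repeated factor, then $(\calP)$ is exact if and only if $\overline{\calS}$ is a polyhedron.
\end{proposition}

\begin{proof}
Outside a set of dimension at most $m-2$, a point $\zeta\in\Gamma$ is a zero of exactly one $h_j$, the gradient of $h_j$ is nonzero there, and the number of nonzero curvatures is generic. Near such a point $\Gamma$ coincides with $\{h_j=0\}$. These points are dense in $\Gamma$, and every active factor has some. By Theorem~\ref{th:main}, it suffices to show that $k(\zeta)=k_j$ and $\rho(\zeta)=\delta_j+1$ at such points.

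The tangent hyperplane lies in $T(\zeta)$ and therefore equals it. By \eqref{eq:normal}, $\zo-\zeta$ is transversal to it. So $\det G(\zeta+t(\zo-\zeta))$ vanishes to order $k_j$ at $t=0$. Simultaneous diagonalization of $G(\zeta)$ and $G(\zo)$ shows that this order is $k(\zeta)$.

In particular, $k$ is constant on $\Gamma$ near $\zeta$. Let $\zeta(t)$ be a smooth curve in $\Gamma$ through $\zeta$ with velocity $\eta$. Any $0\neq v\in N(\zeta)$ extends to a smooth $v(t)\in N(\zeta(t))$. Differentiating $G(\zeta(t))v(t)=0$ twice gives
\[
q(v)^T\zeta''(0)=\big(C(\eta)v\big)^TG(\zeta)^{+}\big(C(\eta)v\big),\qquad C(\eta)v\in\operatorname{im}G(\zeta),
\]
where $G^+$ is the pseudoinverse. Since $q(v)$ is a nonzero normal vector, the left side is a nonzero multiple of the second fundamental form at $\eta$. This form is thus semidefinite, with null space $\{\eta\in T(\zeta):C(\eta)v=0\}$. The null space does not depend on $v$, so it equals $E(\zeta)$. Hence $\delta_j=m-1-\dim E(\zeta)=\rho(\zeta)-1$.

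If all $k_j=1$, the condition says that all active factors are linear. For $\Omega=\R^m$ this means that $\partial\calS$ lies in finitely many hyperplanes, that is, $\overline{\calS}$ is a polyhedron.
\end{proof}

The criterion also determines how many columns a matrix variable needs. Keep $b_i=0$ and replace $A,C_i$ by $I_s\otimes A$ and $I_s\otimes C_i$. This multiplies $k$ by $s$ and leaves $\rho$ unchanged. If $\Gamma\ne\emptyset$, the new problem is therefore exact if and only if
\[
s\ \ge\ \max_{\zeta\in\Gamma}\ \rho(\zeta)/k(\zeta).
\]
Beck's condition $s\ge m$ \cite{Beck} is the worst case of this formula.

\subsection{Minimax and constrained problems}

Condition (a) involves $V$ only through $\Omega$. The function $\max\{0,y_1,\dots,y_m\}$ and its log-sum-exp smoothing have the same $\Omega$, the open simplex. Under (A1), a minimax family of quadratics is therefore exact if and only if its smoothing is exact for one, and then for every, $\beta>0$. For $m=1$ we always have $\rho\le1\le k$, in agreement with the two cases solved in \cite{CG}.

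For the constraints $\Lambda(x)+c\le0$, the set $\Omega$ is the open positive orthant. Under (A1), Theorem~\ref{th:main} then characterizes the data for which the S-procedure is lossless for all loads and right-hand sides. If the matrices come from complex Hermitian ones, $k$ is even, so any two constraints are allowed, as in \cite{BE}.

For a ball with linear cuts, take $\Lambda(x)=(\half|x|^2,b_2^Tx,\dots,b_m^Tx)$ and suppose that the least eigenvalue of $A$ is negative. On $\Gamma$ the kernel $N$ is the corresponding eigenspace, and $\rho=1+\dim\operatorname{span}\{Pb_i\}$. The family is exact if and only if some nonzero vector of $N$ is orthogonal to all $b_i$. This is the sufficient condition of \cite{HS}, which is thus also necessary when all loads and right-hand sides are allowed.

\section{Examples}\label{se:ex}

In all three examples $V=\half|\cdot|^2$, so that $\Omega=\R^m$.

\subsection*{Example 1}
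A convex range of $\Lambda$ does not ensure exactness. Let $n=m=2$, $A=I$ and
\[
\Lambda(x)=\big(\half(x_1^2-x_2^2),\ x_1x_2\big).
\]
The range is $\R^2$ and $\calS$ is the open unit disc. At $\zeta=(-1,0)$ we have $k=1$ and $\rho=2$. Formula \eqref{eq:fc} with $x=(0,1)$ and $\nu=q(e_1)$ gives $f=(0,2)$ and $c=(-1,0)$. For these data $\zeta$ solves the dual problem, and
\[
\Pi(x)=(x_2-1)^2+\tfrac18|x|^4-\half\ >\ -\half=\Pi^d(\zeta)\qquad\text{for all }x .
\]
By Theorem~\ref{th:dich}, networks over this element are NP-hard.

\subsection*{Example 2}
Place the vertices of a connected simple graph at points $p_i\in\R^d$, with one vertex fixed at the origin. Let $A=0$, and take one measure $\half|p_i-p_j|^2$ for each edge. This is the quartic energy used for spring systems and sensor localization, with arbitrary real shifts. \emph{The family is exact if and only if every block of the graph has at most $d+1$ vertices.}

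In relative coordinates the blocks decouple, so consider one block with $l+1$ vertices. Then $G(\zeta)=L(\zeta)\otimes I_d$, where $L(\zeta)$ is the weighted Laplacian with one row and column deleted. If $L(\zeta)\succeq0$ has corank $j$, then $k=dj$ and $\rho\le lj$. So $l\le d$ is sufficient.

If $l>d$, the block is 2-connected. Choose an edge $st$ and an $st$-numbering \cite{LEC}. This assigns distinct heights $u_i$, lowest at $s$ and highest at $t$, such that every other vertex has a lower and a higher neighbor. Each edge $e\ne st$ lies on an increasing path from $s$ to $t$. Summing such paths gives a flow that is positive on all these edges. Let $\zeta_e$ be the flow on $e$ divided by the height difference along $e$. Then $u$ is harmonic away from $s$ and $t$. By the Dirichlet principle there is a $\kappa>0$ with
\[
\sum_{ij\neq st}\zeta_{ij}(w_i-w_j)^2\ge\kappa(w_s-w_t)^2\qquad\text{for all }w,
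\]
and equality holds exactly when $w$ is an affine function of $u$. Put $\zeta_{st}=-\kappa$. Then $L(\zeta)\succeq0$ has corank one. All height differences are nonzero, so $\rho$ is the rank $l$ of the incidence matrix. Hence $\rho=l>d=k$.

\subsection*{Example 3}
Let $m\ge2$ and $0\le j\le m-1$. For $x=(a,a')\in\bigwedge^j\R^m\oplus\bigwedge^{j+1}\R^m$, take $A=I$ and the measures $\langle e_i\wedge a,\,a'\rangle$. The nonzero eigenvalues of $C(\zeta)$ are $\pm|\zeta|$, each with multiplicity $\binom{m-1}{j}$. So $\calS$ is the open unit ball, whose boundary has $m-1$ nonzero curvatures. By Proposition~\ref{pr:det}, the family is exact if and only if $\binom{m-1}{j}\ge m$, that is, $2\le j\le m-3$. For the other values of $j$ its networks are NP-hard.

For $m=6$ and $j=2$, the diagonal matrices $C_i^2$ distinguish all $35$ standard basis vectors, and the $C_i$ connect them. The $C_i$ therefore generate the full matrix algebra. This exact family has no block, Kronecker or complex structure, and its dual region is not polyhedral.

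\section{Conclusions}\label{se:concl}

Under (A1) and (A2), the inequality $\rho\le k$ decides whether the canonical dual is exact for all loads and shifts. For quartic and log-sum-exp problems it also decides whether a dual critical point in $\calS_a^+$ exists for generic data, which answers the existence question of \cite{CG} at the level of families. For quartic networks over a fixed rational element, it separates polynomial time from NP-hardness.

Two questions remain open here. Our hardness proof uses quartic couplings, and we have not proved its analogue for log-sum-exp or inequality couplings alone. We have also not treated restricted sets of loads, such as $f=0$, for which the gap may vanish under weaker conditions.

\begin{thebibliography}{99}\small
\bibitem{Beck} A. Beck, Quadratic matrix programming. SIAM J. Optim. 17 (2007), 1224--1238.
\bibitem{BE} A. Beck, Y.C. Eldar, Strong duality in nonconvex quadratic optimization with two quadratic constraints. SIAM J. Optim. 17 (2006), 844--860.
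\bibitem{BT} A. Ben-Tal, M. Teboulle, Hidden convexity in some nonconvex quadratically constrained quadratic programming. Math. Program. 72 (1996), 51--63.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry. Springer, 1998.
\bibitem{BJO} M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints. Log. Methods Comput. Sci. 8(4) (2012).
\bibitem{CG} Y. Chen, D.Y. Gao, Global solutions to nonconvex optimization of 4th-order polynomial and log-sum-exp functions. arXiv:1308.4732 (2013).
\bibitem{Fl} H. Flanders, On spaces of linear transformations with bounded rank. J. London Math. Soc. 37 (1962), 10--16.
\bibitem{Gao} D.Y. Gao, Solutions and optimality criteria to box constrained nonconvex minimization problems. J. Ind. Manag. Optim. 3 (2007), 293--304.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
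\bibitem{HL} J.-B. Hiriart-Urruty, C. Lemar\'echal, Convex Analysis and Minimization Algorithms II. Springer, 1993.
\bibitem{HS} Y. Hsia, R.-L. Sheu, Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity. arXiv:1312.1398 (2013).
\bibitem{JL} V. Jeyakumar, G. Li, Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization. Math. Program. 147 (2014), 171--206.
\bibitem{KKA} M. Kojima, S. Kim, N. Arima, Separable QCQPs and their exact SDP relaxations. arXiv:2604.02968 (2026).
\bibitem{LEC} A. Lempel, S. Even, I. Cederbaum, An algorithm for planarity testing of graphs. In: Theory of Graphs, Gordon and Breach, 1967, 215--232.
\bibitem{PT} I. P\'olik, T. Terlaky, A survey of the S-lemma. SIAM Rev. 49 (2007), 371--418.
\bibitem{RG} M. Ramana, A.J. Goldman, Some geometric results in semidefinite programming. J. Global Optim. 7 (1995), 33--50.
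\bibitem{Rock} R.T. Rockafellar, Convex Analysis. Princeton University Press, 1970.
\bibitem{Sch} T.J. Schaefer, The complexity of satisfiability problems. Proc. 10th ACM STOC (1978), 216--226.
\bibitem{TZ} J. Thapper, S. \v{Z}ivn\'y, The complexity of finite-valued CSPs. J. ACM 63(4) (2016).
\bibitem{WK1} A.L. Wang, F. K\i l\i n\c{c}-Karzan, On the tightness of SDP relaxations of QCQPs. Math. Program. 193 (2022), 33--73.
\bibitem{WK2} A.L. Wang, F. K\i l\i n\c{c}-Karzan, On semidefinite descriptions for convex hulls of quadratic programs. Oper. Res. Lett. 54 (2024).
\end{thebibliography}

\section*{Appendix}

The following fact goes back to Flanders \cite{Fl}.

\begin{lemma}\label{lm:flanders}
Let $J,J'$ be linear maps between two Euclidean spaces, with $\rank(J+tJ')\le\rank J$ for all real $t$. Then $v^TJ'\eta=0$ whenever $J\eta=0$ and $v\perp\operatorname{im}J$.
\end{lemma}

\begin{proof}
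Let $s=\rank J$, and choose $\eta_1,\dots,\eta_s$ so that the vectors $v_i=J\eta_i$ are orthonormal. Put $\eta_{s+1}=\eta$ and $v_{s+1}=v$. The matrix with entries $v_i^T(J+tJ')\eta_j$ has the form
\[
\begin{bmatrix} I_s+O(t) & O(t)\\ O(t) & t\,v^TJ'\eta\end{bmatrix}.
\]
Its determinant is $t\,v^TJ'\eta+O(t^2)$. Its rank is at most $s$, so the determinant vanishes for all $t$. Hence $v^TJ'\eta=0$.
\end{proof}

\end{document}
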